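\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Cal}{\mathfrak{U}}
\newcommand{\BS}{\mathrm{BS}}
\newcommand{\1}{\mathbf{1}}

\title{Optimal Uncertainty Sets for Equal Risk Pricing and Hedging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

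\begin{abstract}
Under a worst-case risk measure, the equal risk price of an option and the risk left to its two parties depend on an uncertainty set, usually calibrated to contain a fraction $1-\alpha$ of the price paths. In this paper, we optimize over all such sets that are free of arbitrage, for a geometric Brownian motion traded at $K$ dates and any $\alpha<1/2$. We show that a single set places the fair price intervals of all calls and puts within $O(1/K)$ of their Black--Scholes prices, and that this order is optimal. Sets that only constrain the sizes of the returns cannot do better than $K^{-1/2}$, the order of the delta hedging error, and convex sets leave a risk that does not vanish. For one option whose strike is reached with probability above $2\alpha$, the least risk is $\exp(-(c+o(1))K/\log K)$. We find $c$ and the limit price that all optimal sets must produce. At the money and with a driftless log-price, $c=\sin^2(\pi\alpha)/4$ and the implied volatility is $\sigma\cos(\pi\alpha)$. We also determine all possible limits of the fair price interval of a Lipschitz payoff.
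\end{abstract}

\section{Introduction}

When trading is restricted to finitely many dates, even the Black--Scholes market is incomplete, and the two parties to an option contract are left with risk that they cannot hedge. Equal risk pricing (ERP), introduced in \cite{GZ}, selects the price at which their minimal risks coincide. Marzban, Delage and Li \cite{MDL} showed that, for convex risk measures, this price is the center of a fair price interval (FPI) and that each party bears a risk equal to half of its length. They implemented the method with worst-case risk measures, using uncertainty sets calibrated to contain $95\%$ of the paths of a geometric Brownian motion (GBM).

Their experiments show that the choice of the set matters. With a set $\U_1'$ adapted from \cite{BB}, the FPI stays wide as the number $K$ of trading dates grows. With a set $\U_2$ adapted from \cite{Ber}, which constrains the realized variance, it appears to shrink slowly toward the Black--Scholes price. The authors point out that a theoretical basis for such behavior would reconcile worst-case hedging with risk-neutral pricing. Since both sets pass the same statistical test, two questions arise. What does calibration alone imply about the price? Which calibrated set leaves the parties with the least risk? In this paper, we answer both.

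Earlier work falls into three groups. The first takes the set of paths as given. It includes pricing on prediction sets \cite{Myk,HO,BKN} and hedging games against a constrained adversary \cite{Ber,DKM}, for which convergence to Black--Scholes is proved in \cite{AFW,ABFW}. The second is quantile hedging \cite{FL}, where an event of given probability is optimized, but only for the writer of one claim. The third studies the error of discrete hedging. This error is of order $K^{-1/2}$ for the delta hedge \cite{BKL,GT}, and in mean square the order is not improved by optimizing the trading dates \cite{Fuk}; see \cite{Dol} for recent exponential asymptotics. We are not aware of earlier results on the best set that can be shared by a writer and a buyer.

To see how much freedom calibration leaves, consider the at-the-money call of \cite{MDL}, with initial stock price $1000$ and Black--Scholes price $51.15$. Theorem \ref{thm:limits} shows that every number between $46.1$ and $146$ is the limit of the ERP along some arbitrage-free $95\%$ sets for which the risk of both parties tends to zero. A vanishing risk at a fixed coverage therefore does not identify the price.

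Our contributions are the following.
\begin{itemize}
\item We show that every arbitrage-free set of coverage $1-\alpha$ carries a martingale that follows the Black--Scholes model outside an event of probability at most $2\alpha+o(1)$ (Theorem \ref{thm:reflect}). We deduce an exact description of all limits of the FPI (Theorem \ref{thm:limits}), which also shows that the factor $2$ is sharp.
\item We prove that the least risk attainable for all strikes at once is of order exactly $1/K$, and that it is attained with prices within $O(1/K)$ of Black--Scholes (Theorem \ref{thm:universal}). Discarding an arbitrarily small fraction of the paths thus gives the accuracy of a binomial tree \cite{Wal}. Neither convex sets nor realized variance constraints can achieve this (Proposition \ref{prop:usual}).
\item For a single strike, we compute the exact exponent of the least risk. We prove that all optimal sets lead to the same limit price, a Black--Scholes price with a shortened maturity (Theorem \ref{thm:single}).
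\end{itemize}

The proofs borrow several classical devices: L\'evy's reflection argument, put--call symmetry \cite{CL}, strategies that lose their capital with high probability \cite{Dud,HP}, measure-valued martingales \cite{Eld,CK}, and embedding by binary splitting \cite{Dub}. The main new step is to attach the hedging errors of all options to one side bet and to settle them on the rare paths where this bet wins.

Section \ref{sec:frame} sets up the model. Section \ref{sec:calib} describes the prices that calibration allows, and Section \ref{sec:opt} constructs the optimal sets. Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{The Equal Risk Pricing Framework with Calibrated Sets}\label{sec:frame}

\subsection{The Market and the Worst-case Risk Measure}

We use the market of \cite[Section 4]{MDL}. The interest rate is zero and, under the physical measure $\P$, the stock price is $S(t)=S_0\exp(\mu t+\sigma W_t)$ on $[0,T]$. Trading occurs at the dates $t_k=kT/K$, and we write
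\[
S_k=S(t_k),\quad x_k=\log(S_k/S_{k-1}),\quad r_k=e^{x_k}-1,\quad v=\sigma^2T/K,\quad \theta=\mu/\sigma^2 .
\]
The $x_k$ are independent with law $N(\theta v,v)$ under $\P$, and with law $N(-v/2,v)$ under the risk-neutral measure $\P^*$. The letters $c,C$ denote positive constants that do not depend on $K$ and may change from line to line. Since $d\P/d\P^*$ and its inverse have finite moments, every event $E$ satisfies
\begin{equation}\label{eq:contig}
\P(E)\le C\,\P^*(E)^{1/2},\qquad \P^*(E)\le C\,\P(E)^{1/2}.
\end{equation}
The call payoff with strike $\kappa$ is $f_\kappa(s)=(s-\kappa)^+$, and $\BS(s,\kappa,w)$ is its Black--Scholes price for spot $s$ and total variance $w$.

An uncertainty set is a set $\U\subset\R^K$ of log-return paths. Both parties measure the risk of a loss by its supremum over $\U$. For a payoff $F$, the FPI is $[p^b,p^w]$, where
\[
p^w(F;\U)=\inf_{\xi}\ \sup_{x\in\U}\Big(F-\sum_{k=0}^{K-1}\xi_k(S_{k+1}-S_k)\Big),\qquad p^b(F;\U)=-p^w(-F;\U),
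\]
and $\xi_k$ is a Borel function of $x_{1:k}=(x_1,\dots,x_k)$. At a price $p$, the writer's minimal risk is $p^w-p$ and the buyer's is $p-p^b$. As in \cite{MDL}, the equal risk price and the common risk at that price are therefore
\[
p^*(F;\U)=\frac{p^w+p^b}{2},\qquad \Risk(F;\U)=\frac{p^w-p^b}{2}.
\]

\subsection{Admissible Uncertainty Sets}

A \emph{node} of $\U$ is an initial segment $x_{1:k}$ of one of its paths. For $k<K$, its \emph{section} is the set $A(x_{1:k})$ of those $z\in\R$ for which $(x_{1:k},z)$ is a node.

\begin{definition}
(Admissible and calibrated sets) A non-empty compact set $\U$ is admissible if each of its sections contains a number $\le0$ and a number $\ge 0$. We write $\Cal_K(\alpha)$ for the family of admissible sets with $\P(\U)\ge1-\alpha$.
\end{definition}

Admissibility fails exactly when there is a node from which trading yields an arbitrarily large sure profit. It is the bounded conditional market risk property of \cite{MDL}, imposed at every node as in their Appendix D.1. Let $\M(\U)$ be the set of probability measures on $\U$ under which $(S_k)$ is a martingale. The next lemma is a simple case of pathwise superhedging duality \cite{BFM}.

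\begin{lemma}\label{lem:dual}
If $\U$ is admissible and $F$ is continuous, then $p^w$ and $p^b$ are the maximum and the minimum of $\E_\Q F$ over $\Q\in\M(\U)$. Moreover, a self-financing portfolio whose terminal value is non-negative on $\U$ is non-negative at every node.
\end{lemma}

We will build sets by prescribing their sections one date at a time. We call a non-empty Borel set $\V\subset\R^K$ a \emph{scheme} if there are Borel functions $d_k\le0\le u_k$ on $\R^k$ whose values at each node of $\V$ belong to the section of that node. Compactness can then be restored at no real cost.

\begin{lemma}\label{lem:lusin}
For every $\epsilon>0$, a scheme $\V$ contains an admissible set $\U$ with $\P(\U)\ge\P(\V)-\epsilon$.
\end{lemma}

\begin{remark}\label{rem:thick}
Our results are unchanged if the sets must also be regular closed, as in \cite{MDL}, or allow strict moves in both directions at each node. Indeed, $\U+[-\epsilon,\epsilon]^K$ has both properties and contains $\U$. As $\epsilon\downarrow0$, the limit points of its martingale measures lie in $\M(\U)$. Its prices therefore converge to those of $\U$, uniformly over strikes.
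\end{remark}

\begin{remark}
We assume throughout that $0<\alpha<1/2$. For $\alpha>1/2$ the problem is degenerate. Take $[0,\infty)$ as the first section, freeze the stock after a zero return, and allow anything after a positive one. The coverage tends to $1/2$, the martingale measure is unique, and every payoff has zero risk.
\end{remark}

\section{The Prices Allowed by Calibration}\label{sec:calib}

\subsection{A Reflection Principle for Uncertainty Sets}

A set of high probability need not carry any martingale measure, as the success event of a doubling strategy shows. Admissible sets behave much better.

\begin{theorem}\label{thm:reflect}
Let $\U\in\Cal_K(\alpha)$ with $K\ge2$. There is a stopping time $\nu$ with values in $\{1,\dots,K,\infty\}$ such that
\[
\P(\nu\le K)\le\beta_K:=2\alpha+C\sqrt{\log K/K},
\]
where $C$ depends only on $\mu,\sigma,T$. There is also a random path $\tilde x\in\U$, defined on an extension of $(\R^K,\P^*)$, with the following properties:
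\begin{enumerate}
\item[(i)] $\tilde x_k=x_k$ for all $k<\nu$;
\item[(ii)] its price process $\tilde S$ is a martingale for the filtration $\mathcal G_k=\sigma(\tilde x_{1:k},\nu\wedge(k+1))$;
\item[(iii)] $\E^*[\tilde S_K\mid x]=S_{\nu-1}$ on $\{\nu\le K\}$.
\end{enumerate}
In particular, the law $\tilde\Q$ of $\tilde x$ belongs to $\M(\U)$ and dominates the restriction of $\P^*$ to $\{\nu=\infty\}$.
\end{theorem}

The number $\E_{\tilde\Q}F$ lies in the FPI, and the Neyman--Pearson lemma bounds $\P^*(\nu\le K)$ in terms of $\beta_K$. With $\Phi$ the standard normal distribution function, we obtain the following.

\begin{corollary}\label{cor:BS}
If $\U\in\Cal_K(\alpha)$ and $\beta_K<1$, then every continuous, possibly path-dependent, payoff with values in $[0,1]$ satisfies
\[
|p^*(F;\U)-\E^*F|\le\Risk(F;\U)+\Phi\big(\Phi^{-1}(\beta_K)+|\theta+\tfrac12|\,\sigma\sqrt T\big).
\]
\end{corollary}

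Whatever the shape of the sets, the ERP of such a payoff therefore approaches its Black--Scholes price whenever $K\to\infty$, the coverage tends to one and the risk tends to zero.

\subsection{All Limits of the Fair Price Interval}

At a fixed coverage, the possible limits can be described exactly. Let $F$ be a Lipschitz function of the terminal price, with Black--Scholes value $\Pi(t,s)$, and let $\Pi_0=\Pi(0,S_0)$. Let $F_\cup$ and $F_\cap$ be its greatest convex minorant and least concave majorant on $(0,\infty)$, which are also Lipschitz. Put $g_-=\Pi-F_\cup\ge0$ and $g_+=F_\cap-\Pi\ge0$, and define
\[
\Delta_\pm(\beta)=\sup\big\{\E^*[g_\pm(\tau,S(\tau));\tau\le T]\ :\ \P(\tau\le T)\le\beta\big\},
\]
where $\tau$ ranges over the stopping times of the GBM with values in $[0,T]\cup\{\infty\}$.

\begin{theorem}\label{thm:limits}
If $\U_K\in\Cal_K(\alpha)$, then every limit point $(\underline p,\overline p)$ of $(p^b(F;\U_K),p^w(F;\U_K))$ satisfies
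\begin{equation}\label{eq:region}
F_\cup(S_0)\le\underline p\le\overline p\le F_\cap(S_0),\qquad
\overline p\ge\Pi_0-\Delta_-(2\alpha),\qquad
\underline p\le\Pi_0+\Delta_+(2\alpha).
\end{equation}
Conversely, every pair that satisfies \eqref{eq:region} is the limit for some sequence $\U_K\in\Cal_K(\alpha)$. In particular, the limits of the ERP along sets with vanishing risk form the interval $[\Pi_0-\Delta_-(2\alpha),\,\Pi_0+\Delta_+(2\alpha)]$.
\end{theorem}

Stopping just after time zero on an event of probability $\beta$ shows that $\Delta_\pm(\beta)\ge\beta g_\pm(0,S_0)$. For a call, $F_\cup=f_\kappa$ and $F_\cap(s)=s$, which gives the numbers in the introduction.

\section{Optimal Uncertainty Sets}\label{sec:opt}

\subsection{One Set for All Strikes}\label{sec:universal}

A risk measure is normally chosen before the contract is known. We therefore look first for a set that works for every strike.

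\begin{theorem}\label{thm:universal}
There are constants $c_\alpha,C_\alpha>0$, depending on $\alpha$ and on the market parameters, such that the following holds for all large $K$.
\begin{enumerate}
\item[(a)] There is a set $\U\in\Cal_K(\alpha)$ such that, for every $\kappa>0$, both $p^b(f_\kappa;\U)$ and $p^w(f_\kappa;\U)$ are within $C_\alpha/K$ of $\BS(S_0,\kappa,\sigma^2T)$.
\item[(b)] Every $\U\in\Cal_K(\alpha)$ satisfies $\sup_\kappa\Risk(f_\kappa;\U)\ge c_\alpha/K$.
\end{enumerate}
\end{theorem}

By Lemma \ref{lem:dual} and linearity, part (a) extends to puts, and to every payoff whose derivative has bounded variation, with $C_\alpha$ multiplied by this variation.

We now construct the set. Let $\varphi(y,w)$ be the lognormal law with mean $e^y$ and log-variance $w$. Put $y_k=\log S_k$, so that $\varphi_k=\varphi(y_k,(K-k)v)$ is the Black--Scholes law of $S_K$ as seen from date $k$. The signed measure
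\[
e_k=\varphi_k-\varphi_{k-1}-r_k\,\partial_y\varphi(y_{k-1},(K-k+1)v)
\]
has zero mass and zero mean. The integral of a payoff against $e_k$ is its delta hedging error over period $k$.

Fix a large integer $m_*$ and let $K>m_*$. Put $m_0=K$, $\ell_j=\lfloor m_{j-1}^{1/5}\rfloor$ and $m_j=m_{j-1}-\ell_j$, and stop at the first index $n$ with $m_n\le m_*$. Block $j$ consists of the $\ell_j$ periods that end at date $k_j=K-m_j$. Its parameters are
\[
L_j=\log m_j,\qquad H_j=m_j\ell_j^{-3/4},\qquad \delta_j=m_j^{-10},\qquad w_j=m_jv .
\]
During block $j$, every section is $[-L_j\sqrt v,L_j\sqrt v]$ and we run a \emph{side bet}. This is a self-financing account that starts the block at $1$. It is multiplied by $1+r_k/(4L_j\sqrt v)$ in each period until it first reaches or exceeds $H_j$, and is constant afterwards. Let $M_j$ be its value at the end of the block. With sums taken over the block, let
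\[
q_j=\sum_k(x_k^2/v-1),\qquad D_j=\sum_k e_k,\qquad D_0=0 .
\]
We call block $j$ \emph{good} if $M_j\le\delta_j$ and $|q_j|\le\ell_j^{2/3}$, and \emph{bad} otherwise. Finally, define
\begin{equation}\label{eq:pi}
\eta_j=\varphi_{k_j}-D_j-M_jD_{j-1},\qquad \psi_j=\varphi(y_{k_j},2w_j),\qquad \pi_j=\frac{\eta_j+\delta_j\psi_j}{1+\delta_j}.
\end{equation}
We show in Lemma \ref{lem:point} that, if the earlier blocks are good, then $\pi_j$ is a probability measure with a positive density and mean $S_{k_j}$. The scheme $\V$ continues according to three rules.
\begin{itemize}
\item After a good block $j<n$, it proceeds to block $j+1$.
\item After a bad block $j$, the stock follows a binary tree for the remaining $m_j$ periods. Its possible prices after $i$ steps are the means of $\pi_j$ on its $2^i$ quantile intervals of equal mass, and each interval leads to its two halves.
\item If all $n$ blocks are good, the last $m_n$ sections are $[-L_n\sqrt v,L_n\sqrt v]$.
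\end{itemize}

Under $\P$ the side bet is nearly always lost, so a typical path never enters a tree and its hedging errors are forgotten. Under every martingale measure, however, $M_j$ has mean one. The term $-M_jD_{j-1}$ in \eqref{eq:pi} thus cancels the error of the previous block in expectation, for all payoffs and all martingale measures at once.

\subsection{Comparison with Convex and Symmetric Sets}

The set $\U_1'$ of \cite{MDL} is convex in the log-returns, and their set $\U_2$ depends only on the squared returns. Either feature rules out the optimal rate.

\begin{proposition}\label{prop:usual}
There is $c_\alpha>0$ such that the following holds for all large $K$ and all $\U\in\Cal_K(\alpha)$.
\begin{enumerate}
\item[(a)] If $\U$ is convex in the variables $x_k$ or in the variables $r_k$, then $\Risk(f_{S_0};\U)\ge c_\alpha$.
\item[(b)] If $\U$ is invariant under each sign change $r_k\mapsto-r_k$, then $\sup_\kappa\Risk(f_\kappa;\U)\ge c_\alpha/\sqrt K$.
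\end{enumerate}
\end{proposition}

\subsection{The Case of a Single Option}

If the set can be tailored to the contract, a far smaller risk is possible. Fix a strike $\kappa$ and let
\[
Z_t=\{S(u)=\kappa\text{ for some }u\in[t,T]\}.
\]
The function $t\mapsto\P(Z_t)$ is continuous and decreases strictly to $0$. If $\P(Z_0)>2\alpha$, which always holds at the money, there is thus a unique $t_\alpha\in(0,T)$ with $\P(Z_{t_\alpha})=2\alpha$.

\begin{theorem}\label{thm:single}
Suppose that $\P(Z_0)>2\alpha$. Then
\begin{equation}\label{eq:single}
\inf_{\U\in\Cal_K(\alpha)}\Risk(f_\kappa;\U)=\exp\Big(-\Big(1-\frac{t_\alpha}{T}+o(1)\Big)\frac{K}{4\log K}\Big).
\end{equation}
Moreover, every sequence $\U_K\in\Cal_K(\alpha)$ whose risk has this asymptotic form satisfies
\[
\lim_{K\to\infty}p^*(f_\kappa;\U_K)=\BS(S_0,\kappa,\sigma^2t_\alpha).
\]
\end{theorem}

Minimizing the common risk therefore selects one price from the interval in Theorem \ref{thm:limits}, and this price is strictly below Black--Scholes. When $\mu=0$ and $\kappa=S_0$, the arcsine law gives $\P(Z_t)=\frac2\pi\arccos\sqrt{t/T}$ and hence $t_\alpha=T\cos^2(\pi\alpha)$. The least risk is then
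\[
\exp\Big(-\big(\sin^2(\pi\alpha)+o(1)\big)\frac{K}{4\log K}\Big),
\]
and the limit price has implied volatility $\sigma\cos(\pi\alpha)$.

The exponent can be explained as follows. The writer's surplus over the intrinsic value must stay non-negative at all nodes, yet nearly vanish at maturity. A portfolio that must survive $K$ Gaussian returns can lose log-wealth at a rate of at most about $1/(4\log K)$ per period. This decay cannot begin before the last visit of the stock to the strike.

\subsection{The Case of American Options}

Theorems \ref{thm:universal} and \ref{thm:single} also hold for American calls and puts priced without commitment in the sense of \cite{MDL}, with put prices given by parity. Indeed, on an admissible set their FPI equals the European one. By Lemma \ref{lem:dual}, a European superhedge covers the exercise value at every node. By Jensen's inequality, early exercise does not increase the expected payoff under any $\Q\in\M(\U)$, so it does not raise the buyer's price.

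\section{Conclusion}\label{sec:concl}

In this paper, we treated the uncertainty set of equal risk pricing as a design variable. Calibration at level $1-\alpha$ ties the FPI to the Black--Scholes model up to an event of probability $2\alpha$, and no further. The least risk is of order $1/K$ for all strikes together, and it is given by \eqref{eq:single} for one strike.

These results are asymptotic. The optimal sets are not convex, the constant in Theorem \ref{thm:universal}(a) is very large, and we make no claim about performance at practical values of $K$. It remains open how the optimal constant depends on $\alpha$, and what happens with several assets or stochastic volatility.

\appendix

\section{Proofs for Section \ref{sec:frame}}

\subsection{Proof of Lemma \ref{lem:dual}}

The smallest and the largest element of a section are semicontinuous functions of the node. By admissibility, there is a unique law on these points under which $e^x-1$ has mean zero. We call it the \emph{extreme step} at the node. Using it at every node shows that $\M(\U)\neq\emptyset$.

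The probability measures on $\U$ form a compact convex set. For such a measure $\Q$, the infimum over continuous strategies of the expected hedged loss is $\E_\Q F$ if $\Q\in\M(\U)$, and is $-\infty$ otherwise. The minimax theorem gives $p^w\le\max_{\M(\U)}\E_\Q F$. For the converse, recall that in finite discrete time a martingale transform whose terminal value is bounded below is a martingale \cite{JS}. The claim for $p^b$ follows by changing the sign of $F$.

Finally, every node has a successor at which a given portfolio has not gained value. The last claim follows by backward induction.

\subsection{Proof of Lemma \ref{lem:lusin}}

For $0\le k\le K$ and $s\in\{d,u\}^{K-k}$, let $\Psi_{k,s}:\V\to\V$ keep the first $k$ returns of a path and then apply the functions $d_i$ or $u_i$ as listed in $s$. These are finitely many Borel maps. By Lusin's theorem, they are all continuous on some non-empty compact set $\V'\subset\V$ with $\P(\V')\ge\P(\V)-\epsilon$. The set $\U=\bigcup_{k,s}\Psi_{k,s}(\V')$ is compact and satisfies $\V'\subset\U\subset\V$. The section at any of its nodes of length $i$ contains the values of $d_i$ and $u_i$, so $\U$ is admissible.

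\section{Proofs for Section \ref{sec:calib}}

\subsection{Proof of Theorem \ref{thm:reflect}}

The densities $h$ and $h^*$ of a log-return under $\P$ and $\P^*$ satisfy $h(-z)=e^{-2\theta z}h(z)$ and $h^*(-z)=e^zh^*(z)$. Hence $(e^z-1)h^*(z)$ is odd, so that
\begin{equation}\label{eq:sym}
\E^*[r_k;\ x_k\in B]=0\qquad\text{for every Borel set with }B=-B .
\end{equation}
When $x_{1:k-1}$ is a node, write $A_k$ for its section and put $B_k=A_k\cap(-A_k)$. Let $\nu$ be the first $k$ with $x_k\notin B_k$. On $\{\nu\ge k\}$, the segment $x_{1:k-1}$ is a node, so $\nu$ is well defined.

The events $E_k=\{\nu\ge k,\ x_k\notin A_k\}$ are disjoint and lie outside $\U$. Reflecting the $k$-th return gives
\[
\P(\nu\ge k,\ -x_k\notin A_k)=\E[e^{-2\theta x_k};E_k].
\]
Summing over $k$, we obtain
\[
\P(\nu\le K)\le\sum_k\E[1+e^{-2\theta x_k};E_k]\le2\alpha+\E\big[e^{2|\theta|\max_k|x_k|}-1\big]\le\beta_K .
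\]

Now draw $x$ from $\P^*$ and set $\tilde x_k=x_k$ for $k<\nu$. From period $\nu$ on, let $\tilde x$ take extreme steps, using randomness independent of $x$. Then $\tilde x\in\U$, and (i) and (iii) hold. For (ii), condition on $\mathcal G_{k-1}$. On $\{\nu<k\}$ the next step is an extreme step. On $\{\nu\ge k\}$, the event $\{x_k\in B_k\}$ contributes zero to the mean return by \eqref{eq:sym}, and on its complement an extreme step is taken.

\subsection{Proof of Theorem \ref{thm:limits}}

\noindent\textbf{Step 1 (Simple stopping times).} Call $\tau$ \emph{simple} if its finite values lie in a set $\{s_1<\dots<s_n\}\subset(0,T)$ and each event $\{\tau=s_i\}$ is a finite union of boxes in $(S(s_1),\dots,S(s_i))$. Every stopping time is a limit in probability of simple ones, with $\infty$ treated as an isolated point. To see this, round it up to a grid in $(0,T]$, approximate each event $\{\tau=s\}$ by boxes in finitely many prices before time $s$, and stop slightly before $s$. The values $\E^*[g_\pm(\tau,S(\tau));\tau\le T]$ converge as well, because $g_\pm$ is continuous with linear growth.

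For a simple $\tau$, cancelling the stop on a suitable event $\{S(s_1)<a\}$ lowers $\P(\tau\le T)$ by any prescribed amount $\epsilon$. By \eqref{eq:contig} and the Cauchy--Schwarz inequality, the value changes by at most $C\epsilon^{1/4}$. It follows that $\Delta_\pm$ is continuous on $(0,1)$, and that the supremum defining $\Delta_\pm(\beta)$ can be restricted to simple $\tau$ with $\P(\tau\le T)<\beta$.

\medskip\noindent\textbf{Step 2 (Necessity).} The first condition in \eqref{eq:region} follows from Lemma \ref{lem:dual} and Jensen's inequality. By Theorem \ref{thm:reflect} and Jensen's inequality,
\[
p^w\ge\E_{\tilde\Q}F\ge\E^*[F(S_K);\nu=\infty]+\E^*[F_\cup(S_{\nu-1});\nu\le K].
\]
Replacing $S_{\nu-1}$ by $S_\nu$ costs at most $C\,\E^*\max_k|S_k-S_{k-1}|=o(1)$. Optional stopping of the martingale $\Pi(t,S(t))$ at $t_\nu$ then gives $p^w\ge\Pi_0-\Delta_-(\beta_K)-o(1)$. Step 1 yields the second condition, and the third is proved in the same way.

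\medskip\noindent\textbf{Step 3 (A reference set).} Let
\[
\W_K=\Big\{x:\ |x_k|\le K^{-1/4}\ \text{ and }\ \Big|\sum_{i\le k}(x_i^2-v)\Big|\le K^{-1/4}\ \text{ for all }k\Big\}.
\]
Gaussian tail bounds and Kolmogorov's inequality give $\P(\W_K)\to1$. For large $K$, every section contains $\pm\sqrt v$.

Let $\Q_K$ be any laws on $\W_K$ under which the stock is a martingale from date $1$ on. Martingales with uniformly vanishing jumps and quadratic variation tending to $\sigma^2t$ converge in law to $\sigma W$ \cite[Theorem 7.1.4]{EK}. This applies to $\sum_{2\le i\le k}r_i$. Since $\log(S_k/S_0)=\sum_{i\le k}(r_i-r_i^2/2)+o(1)$ uniformly on $\W_K$, the stock converges in law to the GBM under $\P^*$. Moreover, $S_K^2\le C\prod_{k\ge2}(1+2r_k)$ on $\W_K$, and the product has mean one. By Doob's inequality, $\max_kS_k$ is bounded in $L^2(\Q_K)$.

\medskip\noindent\textbf{Step 4 (Sufficiency).} Fix $\epsilon>0$. For $s>0$, the expectations of $F$ under two-point laws with mean $s$ are dense in $[F_\cup(s),F_\cap(s)]$. Given a target in this interval, we can thus \emph{close} a node of price $s$ at the target. This means that we allow one binomial step, with expected payoff within $\epsilon$ of the target, followed by zero returns. Taking the first suitable pair in a list of rational log-returns makes the choice Borel.

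By \eqref{eq:region}, some $p\in[\underline p,\overline p]$ lies in $[\Pi_0-\Delta_-(2\alpha),\Pi_0+\Delta_+(2\alpha)]$. Suppose that $p\le\Pi_0$, the other case being symmetric. By Step 1, there are a simple $\tau$ with $\P(\tau\le T)<2\alpha$ and a number $a\in[0,1]$ such that $\hat\Pi=\Pi-ag_-$ satisfies
\begin{equation}\label{eq:target}
\big|\E^*[F(S(T));\tau=\infty]+\E^*[\hat\Pi(\tau,S(\tau));\tau\le T]-p\big|\le\epsilon .
\end{equation}

Define a scheme as follows. Use the sections of $\W_K$, with the interval $(-v,v)$ removed from the first one, until the rule $\tau$, applied at the dates $\lfloor Ks_i/T\rfloor$, calls for a stop. At that node use the section $[0,\infty)$. After a positive return, allow every continuation. After a zero return, close at $\hat\Pi(s_i,S_k)$, where $S_k$ is the current price.

Among the stopped paths, a fraction $1/2+o(1)$ is lost. The coverage therefore tends to $1-\P(\tau\le T)/2>1-\alpha$, and Lemma \ref{lem:lusin} gives a subset $\U'\in\Cal_K(\alpha)$ for large $K$.

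Consider a law on $\U'$ under which the stock is a martingale from date $1$ on. The return after a stop is almost surely zero. Up to the stop, the law agrees with one of the laws in Step 3, obtained by continuing with steps $\pm\sqrt v$. By Step 3 and \eqref{eq:target}, the expected payoff is within $2\epsilon+o(1)$ of $p$, uniformly over all such laws.

Finally, add finitely many paths to $\U'$. After a first return $\pm v/2$, close at $\overline p$. After a first return $\pm v/3$, close at $\underline p$. These targets are first projected onto $[F_\cup(S_1),F_\cap(S_1)]$, which changes them by $o(1)$. The enlarged set belongs to $\Cal_K(\alpha)$. Under any of its martingale measures, the expected payoff given $x_1$ is within $2\epsilon+o(1)$ of one of $\underline p,p,\overline p$. There are martingale measures that use only $\pm v/2$, or only $\pm v/3$, as first returns. Hence the endpoints of the FPI are within $2\epsilon+o(1)$ of $\underline p$ and $\overline p$. A diagonal argument completes the proof.

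\section{Proofs for Section \ref{sec:opt}}

\subsection{Proof of Theorem \ref{thm:universal}(a)}

In this proof, $c$ and $C$ depend only on $\mu,\sigma,T,S_0$, while $C_*$ may also depend on $m_*$. All claims are for $m_*$ large enough, uniformly in $K>m_*$. Note that $m_j\ge m_*/2$ and $w_j\le\sigma^2T$, so that $v\le C/m_j$. In particular, $|r_k|\le2L_j\sqrt v$ in block $j$. The factors of the side bet thus lie in $[1/2,3/2]$, and $0<M_j\le2H_j$.

We identify measures with their densities in the variable $u=\log s$. Thus
\[
\varphi(y,w)(u)=\frac1{\sqrt{2\pi w}}\exp\Big(-\frac{(u-y)^2}{2w}-\frac{u-y}2-\frac w8\Big),\qquad
\partial_w\varphi=\tfrac12(\partial_y^2-\partial_y)\varphi .
\]

\noindent\textbf{Step 1 (The scheme is well defined).}

\begin{lemma}\label{lem:point}
Suppose that blocks $1,\dots,j-1$ are good and that the returns up to date $k_j$ lie in their sections. Then
\[
|D_j|+(1+2H_j)|D_{j-1}|\le\tfrac12\varphi_{k_j}+\delta_j\psi_j .
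\]
Consequently, $\pi_j$ is a probability measure with mean $S_{k_j}$, and
\begin{equation}\label{eq:dom}
\tfrac14\varphi_{k_j}\le\pi_j\le C\psi_j,\qquad |\pi_j-\eta_j|\le C\delta_j\psi_j,\qquad |D_{j-1}|\le C\psi_j .
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $j$ from $m,\ell,L,w$, and put $y=y_{k_j}$ and $\zeta=(u-y)/\sqrt w$. Since $\ell_{j-1}\le2\ell$ and $L_{j-1}\le2L$, the arguments of $\varphi$ during blocks $j-1$ and $j$ stay in the rectangle
\[
\mathcal B=\{(y',w'):\ |y'-y|\le5\ell L\sqrt v,\ \ w\le w'\le w+3\ell v\}.
\]
Put $\Theta(u)=(1+|\zeta|)^4\sup_{\mathcal B}\varphi(y',w')(u)$. Differentiating the Gaussian density gives $|\partial_y^i\varphi|\le Cw^{-i/2}\Theta$ on $\mathcal B$ for $i\le4$. Hence $|\partial_w\varphi|\le C\Theta/w$ on $\mathcal B$, and the oscillation of $\partial_w\varphi$ over $\mathcal B$ is at most $C\ell L\sqrt v\,w^{-3/2}\Theta$.

Consider a period that starts at $(y',w')$ and has log-return $z$. Taylor's formula gives
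\[
\varphi(y'+z,w')-\varphi(y',w')-(e^z-1)\partial_y\varphi(y',w')=z^2\partial_w\varphi(y',w')+O(|z|^3w^{-3/2}\Theta).
\]
Also, $\varphi(y'+z,w'-v)-\varphi(y'+z,w')$ equals $-v\,\partial_w\varphi$ at some point of $\mathcal B$. Since $|z|\le2L\sqrt v$, it follows that
\[
e_k=(x_k^2-v)\,\partial_w\varphi(y,w)+O(\ell L^3m^{-3/2}\Theta).
\]
We sum over a block and use $\ell^2L^3\le\sqrt m$. This gives $|D_i|\le C(|q_i|+1)\Theta/m$ for $i=j$, and for $i=j-1$ when $j\ge2$. Now $|q_j|\le\ell L^2$ and $|q_{j-1}|\le2\ell^{2/3}$, so
\[
|D_j|+(1+2H_j)|D_{j-1}|\le C\big(\ell L^2/m+\ell^{-3/4}\ell^{2/3}\big)\Theta\le C\ell^{-1/12}\Theta .
\]

It remains to bound $\Theta$. We have
\[
\sup_{\mathcal B}\varphi(y',w')(u)\le\frac{Ce^{-(u-y)/2}}{\sqrt w}\exp\Big(-\frac{((|\zeta|-5\ell L/\sqrt m)^+)^2}{2(1+3\ell/m)}\Big).
\]
If $|\zeta|\le L$, then $\Theta\le CL^4\varphi_{k_j}$, because $\ell L^2/\sqrt m\le1$. If $|\zeta|>L$, the last exponent is at most $-3\zeta^2/8$, so $\Theta\le C(1+|\zeta|)^4e^{-\zeta^2/8}\psi_j\le\delta_j\psi_j$. Since $\ell^{-1/12}L^4\to0$ as $m\to\infty$, the first claim follows.

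The other claims follow because $D_j$ and $D_{j-1}$ have zero mass and zero mean, $\varphi_{k_j}\le C\psi_j$, and $\pi_j-\eta_j=\delta_j(\psi_j-\pi_j)$.
\end{proof}

Since $\pi_j$ has a positive density, each node of its tree has one successor strictly above it and one strictly below, at equal distances. The construction is Borel, so $\V$ is a scheme.

\medskip\noindent\textbf{Step 2 (Coverage).} A path belongs to $\V$ if its returns obey the prescribed bounds and all its blocks are good. We bound the probability that this fails in block $j$, again dropping the index.

Some log-return exceeds $L\sqrt v$ in absolute value with probability at most $2\ell e^{-(L-1)^2/2}$. Bernstein's inequality for sub-exponential variables gives $\P(|q_j|>\ell^{2/3})\le Ce^{-c\ell^{1/3}}$.

Next let $Y_k=(1+r_k/(4L\sqrt v))\1\{|x_k|\le L\sqrt v\}$. By \eqref{eq:sym} and the identity $h(z)/h^*(z)=e^{(\theta+1/2)z+O(v)}$, we have $\E[r_k;|x_k|\le L\sqrt v]=O(v)$. Using $\sqrt{1+a}\le1+a/2-a^2/16$ for $|a|\le1/2$, we get
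\[
\E Y_k\le1+C\sqrt v,\qquad \E\sqrt{Y_k}\le1-c/L^2 .
\]
We now work on the event that the returns obey their bounds. By the maximal inequality for non-negative supermartingales, the side bet reaches $H$ with probability at most $(1+C\sqrt v)^\ell/H\le2/H$. If it does not, then $M_j=\prod_kY_k$. By Markov's inequality, this product exceeds $m^{-10}$ with probability at most $m^5e^{-c\ell/L^2}$.

The total for block $j$ is at most $3/H_j\le C\ell_jm_j^{-21/20}$. We sum over $j$ and add a Gaussian tail bound for the last $m_n$ returns, which gives $\P(\V)\ge1-Cm_*^{-1/20}$. We fix $m_*$ so that this exceeds $1-\alpha/2$ and all other requirements on $m_*$ hold. Lemma \ref{lem:lusin} provides a set $\U\subset\V$ in $\Cal_K(\alpha)$.

\medskip\noindent\textbf{Step 3 (Time values).} For a strike $\kappa$, write $G_w(s)=\BS(s,\kappa,w)-f_\kappa(s)$. With $d=\log(s/\kappa)$, the formula for the vega gives
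\begin{equation}\label{eq:vega}
G_w(s)=\int_0^w\sqrt{\frac{s\kappa}{8\pi z}}\,\exp\Big(-\frac{d^2}{2z}-\frac z8\Big)\,dz .
\end{equation}
Write $\langle\gamma,f\rangle$ for the integral of $f$ against $\gamma$, and let $w\le\sigma^2T$. From \eqref{eq:vega},
\begin{equation}\label{eq:Gbounds}
G_{2w}(s)\le C\sqrt{s\kappa w}\,e^{-d^2/(4w)},\qquad G_{4w}(s)\ge c\sqrt{s\kappa w}\,e^{-d^2/(6w)} .
\end{equation}
Since $e^{-d^2/(2z)}$ increases with $z$, the integral over $[0,w]$ in \eqref{eq:vega} is at most $C$ times the one over $[w,4w]$. Hence
\begin{equation}\label{eq:smooth}
G_{4w}(s)\le C\big(G_{5w}(s)-G_w(s)\big)=C\langle\varphi(\log s,w),G_{4w}\rangle .
\end{equation}

Abbreviate $\Gamma_j=G_{4w_j}(S_{k_j})$. Let $o_\kappa\ge0$ be the payoff of the option with strike $\kappa$ that is out of the money at $S_{k_j}$. It differs from $f_\kappa$ by an affine function, and $\langle\psi_j,o_\kappa\rangle=G_{2w_j}(S_{k_j})$. Therefore
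\begin{equation}\label{eq:otm}
|\langle\gamma,f_\kappa\rangle|\le\Gamma_j\qquad\text{if $\gamma$ has zero mass, zero mean and $|\gamma|\le\psi_j$.}
\end{equation}
In the same way, \eqref{eq:dom} gives
\begin{equation}\label{eq:tvpi}
0\le\langle\pi_j,f_\kappa\rangle-f_\kappa(S_{k_j})\le C\,G_{2w_j}(S_{k_j})\le C\Gamma_j .
\end{equation}

\medskip\noindent\textbf{Step 4 (Cancellation of the hedging errors).} Fix $\Q\in\M(\U)$. Let $J$ be the first bad block, with $J=n$ if there is none. Put $\pi_0=\eta_0=\varphi_0$. For $j\le n$, let $\lambda_j=\E_\Q\pi_{j\wedge J}$, which is a probability measure with mean $S_0$. Define
\[
\varepsilon=\max_{j\le n}\ \sup_\kappa|\langle\lambda_j-\varphi_0,f_\kappa\rangle|\le S_0,\qquad
a_j=\sup_\kappa\E_\Q[\Gamma_j;J\ge j]\quad(1\le j\le n).
\]
We bound each of these quantities in terms of the other.

The event $\{J\ge j\}$ is known at date $k_{j-1}$. On it, $\varphi_{k_j}-D_j$ equals $\varphi_{k_{j-1}}$ plus a martingale transform, and $M_j$ has conditional mean one. Hence, after integration against any $f_\kappa$,
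\[
\E_\Q[\eta_j\mid x_{1:k_{j-1}}]=\varphi_{k_{j-1}}-D_{j-1}=\eta_{j-1}+M_{j-1}D_{j-2},
\]
where the last term is absent for $j=1$. It follows that
\[
\lambda_j-\lambda_{j-1}=\E_\Q\big[(\pi_j-\eta_j)+(\eta_{j-1}-\pi_{j-1})+M_{j-1}D_{j-2}\,;\ J\ge j\big].
\]
Each of the three terms has zero mass and zero mean. On $\{J\ge j\}$ with $j\ge2$, block $j-1$ is good, so $M_{j-1}\le\delta_{j-1}$. By \eqref{eq:dom} and \eqref{eq:otm},
\begin{equation}\label{eq:boot1}
\varepsilon\le C\sum_{j=1}^n\delta_ja_j .
\end{equation}

In the other direction, \eqref{eq:smooth} and $\pi_j\ge\varphi_{k_j}/4$ give $\E_\Q[\Gamma_j;J\ge j]\le C\langle\lambda_j,G_{4w_j}\rangle$. If $Y$ has law $\varphi(0,4w_j)$, then $\BS(s,\kappa,4w_j)=\E[Yf_{\kappa/Y}(s)]$, which is a mixture of calls with total weight one. Thus $|\langle\lambda_j-\varphi_0,G_{4w_j}\rangle|\le2\varepsilon$. Also, uniformly in $\kappa$,
\[
\langle\varphi_0,G_{4w_j}\rangle=\BS(S_0,\kappa,\sigma^2T+4w_j)-\BS(S_0,\kappa,\sigma^2T)\le Cw_j .
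\]
Hence $a_j\le C(m_jv+\varepsilon)$. We insert this into \eqref{eq:boot1}. The $m_j$ are distinct integers that are at least $m_*/2$, so $\varepsilon\le Cv+Cm_*^{-9}\varepsilon$. For large $m_*$, we conclude that
\begin{equation}\label{eq:boot2}
\varepsilon\le Cv,\qquad a_j\le Cm_jv .
\end{equation}

\medskip\noindent\textbf{Step 5 (The last periods).} It remains to bound
\[
\Lambda=\langle\pi_J,f_\kappa\rangle-\E_\Q[f_\kappa(S_K)\mid x_{1:k_J}] .
\]
Write $s=S_{k_J}$ and $d=\log(s/\kappa)$, and drop the index $J$ from $m,L,w$.

Suppose first that block $J$ is bad. The martingale property forces the probabilities $1/2$ throughout the tree. So $S_K$ is the mean of $\pi_J$ on a uniformly chosen quantile interval of mass $2^{-m}$. Only the interval $I$ containing $\kappa$ contributes to $\Lambda$. By the Cauchy--Schwarz inequality and \eqref{eq:dom},
\[
0\le\Lambda\le2\int_I|s'-s|\,\pi_J(ds')\le C\,2^{-m/2}s\sqrt w .
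\]
By Jensen's inequality and \eqref{eq:tvpi}, we also have $\Lambda\le CG_{2w}(s)$. If $|d|\le L\sqrt w$, the first bound and \eqref{eq:Gbounds} give $\Lambda\le C2^{-m/2}e^{L^2/6+CL}\Gamma_J$. Otherwise, the second bound and \eqref{eq:Gbounds} give $\Lambda\le Ce^{-L^2/12}\Gamma_J$. In both cases $0\le\Lambda\le\delta_J\Gamma_J$.

Suppose next that all blocks are good. Then $|\log(S_K/s)|\le mL\sqrt v\le C_*\sqrt w$. The conditional expectation of $f_\kappa(S_K)-f_\kappa(s)$ is thus zero if $|d|>C_*\sqrt w$, and it lies in $[0,C_*s\sqrt w]$ otherwise. By \eqref{eq:Gbounds} and \eqref{eq:tvpi}, $|\Lambda|\le C_*\Gamma_n$.

Together with \eqref{eq:boot2}, these bounds give
\[
|\E_\Q f_\kappa(S_K)-\BS(S_0,\kappa,\sigma^2T)|\le\varepsilon+\sum_j\delta_ja_j+C_*a_n\le C_*v
\]
for all $\kappa$ and all $\Q\in\M(\U)$. Lemma \ref{lem:dual} completes the proof.

\subsection{Proof of Theorem \ref{thm:universal}(b)}

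Constants may now depend on $\alpha$. We use the notation of the proof of Theorem \ref{thm:reflect}. Since $2\alpha<1$, \eqref{eq:contig} gives a constant $c_0>0$ such that, for large $K$,
\begin{equation}\label{eq:survive}
\P^*(\nu=\infty)\ge3c_0 .
\end{equation}
Choose $0<s_1<s_2$ with $\P^*(S_{K-1}\notin[s_1,s_2])\le c_0$ for all $K$. The event
\[
E=\big\{\nu=\infty,\ \ S_{K-1}\in[s_1,s_2],\ \ \P^*(x_K\in B_K\mid x_{1:K-1})\ge c_0\big\}
\]
then has $\P^*(E)\ge c_0$. On $E$, let $a$ and $b$ be the least and the greatest absolute value in $B_K$. Gaussian tail and density bounds give $a\le C\sqrt v$ and $b\ge a':=a+c\sqrt v$.

Modify $\tilde x$ on $E$ by replacing its last return with an independent martingale step on $\{\pm a\}$, or on $\{\pm b\}$. This defines two measures $\Q_a,\Q_b\in\M(\U)$.

Let $P_z(\kappa)$ be the call price under the martingale step from $S_{K-1}$ on $\{\pm z\}$. It is non-decreasing in $z$, and the terminal price has variance $2S_{K-1}^2(\cosh z-1)$. For large $K$, the function $P_{a'}-P_a$ vanishes beyond $2s_2$. Its integral is half the difference of the variances, so on $E$
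\[
\int_0^{2s_2}(P_b-P_a)\,d\kappa\ge\int_0^{2s_2}(P_{a'}-P_a)\,d\kappa=S_{K-1}^2(\cosh a'-\cosh a)\ge cv .
\]
Taking expectations, we find a strike $\kappa\le2s_2$ with $\E_{\Q_b}f_\kappa-\E_{\Q_a}f_\kappa\ge cv$.

\subsection{Proof of Proposition \ref{prop:usual}}

(a) The sections are intervals, so they contain zero. The constant path therefore belongs to $\U$, and $p^b(f_{S_0};\U)=0$. On the other hand, by \eqref{eq:survive} and because the law of $S(T)$ has no atom,
\[
p^w(f_{S_0};\U)\ge\tfrac12\E_{\tilde\Q}|S_K-S_0|\ge\tfrac12\E^*[\,|S_K-S_0|;\nu=\infty]\ge c .
\]

(b) Let $F$ be a mixture of calls whose strikes have a smooth probability density with compact support in $(0,\infty)$. Its Black--Scholes price $b(w)$ has a positive derivative in the total variance $w$. Take a path in $\U$ with $\max_k|r_k|\le1/2$. Giving its returns independent fair signs defines a measure $\Q\in\M(\U)$.

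Replace the factors $1\pm r_k$, one at a time, by independent variables with laws $\varphi(0,r_k^2)$. The means agree, and the second and third central moments agree up to $O(r_k^4)$. For any positive random variable $Y$, the function $g(s)=\E F(sY)$ satisfies $|s^ig^{(i)}(s)|\le C$ for $i=2,3,4$. Taylor's formula thus gives
\[
\E_\Q F=b\Big(\sum_kr_k^2\Big)+O\Big(\sum_kr_k^4\Big).
\]
Under $\P$, the variable $\sqrt K(\sum_kr_k^2-\sigma^2T)$ has a non-degenerate normal limit, and $K\sum_kr_k^4$ is tight. Since $\P(\U)>1/2$, the set contains two paths with $\sum_kr_k^4\le C/K$ whose sums of squares are within $C/\sqrt K$ of $\sigma^2T$ and differ by at least $c/\sqrt K$. The two resulting prices of $F$ differ by at least $c/\sqrt K$. The same then holds for some call in the mixture.

\subsection{Proof of Theorem \ref{thm:single}}

By \eqref{eq:contig}, a sequence of events has vanishing probability under $\P$ if and only if it does under $\P^*$. We use this without further mention.

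\medskip\noindent\textbf{Step 1 (A set with small risk).} Fix $\bar t\in(t_\alpha,T)$ and a small $\epsilon>0$. Put
\[
\bar k=\lfloor K\bar t/T\rfloor,\qquad a=\sqrt{2v\log K},\qquad \delta=\exp\Big(-(1-\epsilon)^3\frac{K-\bar k}{4\log K}\Big).
\]
Consider a self-financing portfolio $X$ with $X_0=\BS(S_0,\kappa,\sigma^2\bar t)+\epsilon$, and let $Y_k=X_k-f_\kappa(S_k)$. Before date $\bar k$, it holds the Black--Scholes delta of the call with maturity $\bar t$. From date $\bar k$ on, it holds $\1\{S_k>\kappa\}+(1-\epsilon)Y_k/(aS_k)$ shares. In this second phase, as long as the stock stays on one side of the strike,
\begin{equation}\label{eq:burn}
Y_{k+1}=Y_k\big(1+(1-\epsilon)r_{k+1}/a\big).
\end{equation}

Call a node \emph{feasible} if $f_\kappa(S_k)\le X_k<S_k$. The root is feasible for small $\epsilon$. The call price under a martingale step on $\{\pm z\}$ increases continuously from $f_\kappa(S_k)$ toward $S_k$ as $z$ runs over $[0,\infty)$. We can therefore \emph{close} a feasible node with $k<K$. This means that we allow the smallest such step that gives the price $X_k$, followed by zero returns.

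The scheme starts with the root as an \emph{active} node and follows these rules.
\begin{itemize}
\item An active node with $k\le K-2$ \emph{passes} if every return in $[-a,a]$ leads to a feasible node and, when $k\ge\bar k$, also $|\log(S_k/\kappa)|>a$. Its section is then $[-a,a]$ and its successors are active.
\item If it does not pass, its section is $[0,\infty)$. After a zero return we close, and after a positive return we allow every continuation.
\item An active node with $k=K-1$ has the section $[-a,a]$ if $Y_k\le\delta$ and $|\log(S_k/\kappa)|>a$. Otherwise we close it.
\end{itemize}
All active nodes are feasible. Under any martingale measure, the conditional call price at the last active node equals $X_k$, or it equals $X_k-Y_k$ with $0\le Y_k\le\delta$. By optional stopping, the call price lies in $[X_0-\delta,X_0]$. Every admissible subset of the scheme therefore has $\Risk\le\delta$.

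\medskip\noindent\textbf{Step 2 (Coverage).} Let $o_\epsilon(1)$ denote a quantity whose upper limit in $K$ tends to zero with $\epsilon$. First, $\P(\max_k|x_k|>a)\le C/\sqrt{\log K}$.

Before date $\bar k$, the convergence of Riemann sums to stochastic integrals shows that $X_k-\BS(S_k,\kappa,\sigma^2(\bar t-t_k))$ tends to $\epsilon$, uniformly in probability. The process $S(t)-\BS(S(t),\kappa,\sigma^2(\bar t-t))$ is continuous and positive on $[0,\bar t]$. Hence, with probability $1-o_\epsilon(1)$, all nodes before $\bar k$ pass and $0<Y_{\bar k}\le2\epsilon$.

After date $\bar k$, the factors in \eqref{eq:burn} lie in $[\epsilon,2]$ when $|x_{k+1}|\le a$ and $K$ is large. By \eqref{eq:sym}, their products, set to zero after a return outside $[-a,a]$, form a $\P^*$-supermartingale. So $Y$ stays below $\sqrt\epsilon$ at the active nodes with probability $1-o_\epsilon(1)$. Feasibility means $0\le Y_k<\min(S_k,\kappa)$. Up to probability $o_\epsilon(1)$, a node therefore fails to pass only if $|\log(S_k/\kappa)|\le a$. By continuity of the paths, this happens for some $k\ge\bar k$ with probability at most $\P(Z_{\bar t})+o(1)$. At a node that fails to pass, the path is lost with conditional probability $1/2+o(1)$.

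Finally, under $\P^*$ the variables $\log(1+(1-\epsilon)r_k/a)$, set to zero when $|x_k|>a$, are independent. By \eqref{eq:sym}, they have mean $-((1-\epsilon)^2+o(1))/(4\log K)$, and their variance is $O(1/\log K)$. Chebyshev's inequality shows that an active node at date $K-1$ with $Y_{K-1}>\delta$ is reached with probability $o_\epsilon(1)$. Also, $\P(|\log(S_{K-1}/\kappa)|\le a)\to0$.

The total probability lost is at most $\P(Z_{\bar t})/2+o_\epsilon(1)$, which is below $\alpha$ for small $\epsilon$ and large $K$. We apply Lemma \ref{lem:lusin} and then let $\epsilon\downarrow0$ and $\bar t\downarrow t_\alpha$. This proves the upper bound in \eqref{eq:single}.

\medskip\noindent\textbf{Step 3 (How fast a portfolio can lose).}

\begin{lemma}\label{lem:speed}
For each $K$, let $X$ be a self-financing portfolio that is non-negative at all nodes of an admissible set $\U_K$. For every $\epsilon>0$, the paths of $\U_K$ outside an event of vanishing probability satisfy
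\[
X_K\ge X_k\exp\Big(-\frac{K-k+\epsilon K}{4\log K}\Big)\qquad\text{for all }k .
\]
\end{lemma}

\begin{proof}
We work under $\P^*$ and put $z_k=r_k/\sqrt v$. If $x_{1:k-1}$ is a node and $X_{k-1}>0$, write $X_k=X_{k-1}(1+\gamma_kz_k)$ with $\gamma_k$ predictable. Otherwise put $\gamma_k=0$. Fix $\epsilon'\in(0,1/10)$ and let $b=(1-\epsilon')\sqrt{2\log K}$. Call period $k$ \emph{bold} if $|\gamma_k|>1/b$, and \emph{large} if $|x_k|>b\sqrt v/2$.

In a bold period, $X_k<0$ has conditional probability at least $K^{-(1-\epsilon')^2-o(1)}\ge K^{-(1-\epsilon')}$. On that event the path leaves the nodes of $\U_K$, which can happen only once. The expected number of bold periods is thus at most $K^{1-\epsilon'}$. A Gaussian tail bound gives the same estimate for the large periods.

The density of $z_k$ is at most $C/|z|$. Hence $|1+\gamma_kz_k|\le K^{-2}$ has conditional probability at most $CK^{-2}$, whatever the value of $\gamma_k$. On $\U_K$ the factors $1+\gamma_kz_k$ are non-negative. So, outside an event of vanishing probability, they all exceed $K^{-2}$, and at most $K^{1-\epsilon'/2}$ periods are bold or large. These periods lower $\log X$ by at most $2K^{1-\epsilon'/2}\log K=o(K/\log K)$ in total.

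In the other periods $|\gamma_kz_k|\le2/3$, so that
\[
\log(1+\gamma_kz_k)\ge\gamma_kz_k-\frac{z_k^2}{2b^2}-\frac{|z_k|^3}{b^3}.
\]
By \eqref{eq:sym}, the sum of $\gamma_kz_k$ over these periods is a martingale, and its variance is $O(K)$. By Doob's inequality, its maximal absolute value is $o(K/\log K)$ in probability. By the law of large numbers,
\[
\sum_{i>k}\Big(\frac{z_i^2}{2b^2}+\frac{|z_i|^3}{b^3}\Big)=\frac{K-k}{4(1-\epsilon')^2\log K}+o\Big(\frac K{\log K}\Big)
\]
in probability, uniformly in $k$. Taking $\epsilon'$ small proves the claim when $X_k>0$. It is trivial when $X_k=0$.
\end{proof}

\medskip\noindent\textbf{Step 4 (The lower bound).} Suppose that for some $t\in(0,t_\alpha]$, and along a subsequence, sets $\U_K\in\Cal_K(\alpha)$ satisfy
\[
R_K:=\Risk(f_\kappa;\U_K)\le\exp\Big(-\Big(1-\frac tT+o(1)\Big)\frac K{4\log K}\Big).
\]
We show that $t=t_\alpha$. Choose a portfolio $X$ with $X_0\le p^w+e^{-K}$ and $X_K\ge f_\kappa(S_K)$ on $\U_K$. By Theorem \ref{thm:reflect},
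\[
\E^*[X_K-f_\kappa(S_K);\nu=\infty]\le X_0-\E_{\tilde\Q}f_\kappa\le2R_K+e^{-K}.
\]
By Markov's inequality, $X_K-f_\kappa(S_K)\le K(2R_K+e^{-K})$ on $\{\nu=\infty\}$, outside an event of vanishing probability.

By Lemma \ref{lem:dual}, both $X$ and $X'=X-(S-\kappa)$ are non-negative at all nodes. The surplus $X_K-f_\kappa(S_K)$ equals $X_K$ if $S_K\le\kappa$, and it equals $X'_K$ otherwise. Fix $t'\in(t,T)$ and apply Lemma \ref{lem:speed} to both portfolios with $\epsilon<(t'-t)/T$. On $\{\nu=\infty\}$, outside an event of vanishing probability, we obtain
\begin{equation}\label{eq:small}
\max_{t_k\ge t'}X_k\le1/K\qquad\text{or}\qquad\max_{t_k\ge t'}X'_k\le1/K .
\end{equation}
Now $X_k\ge S_k-\kappa$ and $X'_k\ge\kappa-S_k$. Almost every path in $Z_{t'}$ takes values strictly on both sides of $\kappa$ during $[t',T]$, which is incompatible with \eqref{eq:small} for large $K$. Hence
\begin{equation}\label{eq:cross}
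\P(Z_{t'}\cap\{\nu=\infty\})\to0 .
\end{equation}
Since $\P(\nu\le K)\le2\alpha+o(1)$, this gives $\P(Z_{t'})\le2\alpha$ for all $t'>t$. Therefore $t=t_\alpha$, which completes the proof of \eqref{eq:single}.

\medskip\noindent\textbf{Step 5 (The limit price).} Let $\U_K$ attain the exponent, so that Step 4 applies with $t=t_\alpha$, and write $Z=Z_{t_\alpha}$. Letting $t'\downarrow t_\alpha$ in \eqref{eq:cross} gives $\P(Z\cap\{\nu=\infty\})\to0$. Since $\P(Z)=2\alpha$ and $\P(\nu\le K)\le2\alpha+o(1)$, it follows that $\P(Z^c\cap\{\nu\le K\})\to0$.

Fix $s\in(t_\alpha,T)$ and put $k=\lfloor Ks/T\rfloor$. Let $Z'$ be the event that the stock visits $\kappa$ during $[t_\alpha,s]$, and let
\[
E_K=\{\nu\le k\}\cup\{\min(X_k,X_k')>1/K\}.
\]
By the previous paragraph and \eqref{eq:small} with $t'\in(t_\alpha,s)$, we have $\P(E_K\cap Z^c)\to0$. The event $E_K$ is known at time $s$. The conditional probability of $Z^c$ at time $s$ does not depend on $K$, and it is almost surely positive outside $Z'$. Hence $\P(E_K\setminus Z')\to0$.

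The complement of $E_K$ belongs to $\mathcal G_k$, and on it $\tilde x_{1:k}=x_{1:k}$. Since $X'$ superhedges the put, on this complement we have
\[
(\kappa-S_k)^+\le\E^*[(\kappa-\tilde S_K)^+\mid\mathcal G_k]\le X'_k=(\kappa-S_k)^++\min(X_k,X'_k)\le(\kappa-S_k)^++1/K .
\]
The put payoff lies in $[0,\kappa]$, so
\[
\limsup_{K\to\infty}\big|\E_{\tilde\Q}(\kappa-S_K)^+-\E^*(\kappa-S(s))^+\big|\le\kappa\,\P^*(Z').
\]
As $s\downarrow t_\alpha$, the right-hand side tends to zero. By put--call parity, $\E_{\tilde\Q}f_\kappa\to\BS(S_0,\kappa,\sigma^2t_\alpha)$. Since $|p^*(f_\kappa;\U_K)-\E_{\tilde\Q}f_\kappa|\le R_K\to0$, the proof is complete.

\end{document}
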